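# Censored Rank Coefficients of Minimal Order for High-Dimensional Survival Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** For complete continuous data, the rank distribution of four observations characterizes independence. We solve the corresponding problem for a right-censored lifetime, where censoring may depend on the covariate but is conditionally independent of the lifetime. If the observed times are used only through their ranks, five observations are necessary and sufficient to characterize independence within follow-up. Four fail even under arbitrarily light censoring. When the lifetime has a conditional density or mass function, the five-point coefficient needs only the ranks of the covariate as well. We also prove that no rank kernel of any order extends the Blum–Kiefer–Rosenblatt coefficient to this setting while keeping a nonnegative mean that vanishes under independence. For continuous times, we describe all rank statistics whose null mean is zero under every pattern of unequal censoring. The new coefficient requires no Kaplan–Meier estimator and gives sure screening of predictors whose coefficients exceed a constant multiple of $(\log p)/n$.

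**Keywords:** covariate-dependent censoring; rank correlation; U-statistic; Gehan comparison; sure screening property

**2020 Mathematics Subject Classification:** 62H20, 62N03

## 1 Introduction

Marginal screening reduces a large set of predictors by computing one measure of dependence for each of them. Fan and Lv [1] used the Pearson correlation. For survival data, Song et al. [2] used a censored rank correlation, and Wu and Yin [3] used a single conditional quantile. To avoid choosing a quantile level, Liu and Li [4] integrated over all levels and obtained the censored composite conditional quantile coefficient (cCCQC). Their estimator would be a combination of U-statistics if the lifetime distribution were known. Because that distribution must be estimated, their theory discards the extreme quantiles and imposes smoothness conditions. It also requires censoring to be independent of the covariates.

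For continuous uncensored data, the cCCQC is the coefficient of Blum, Kiefer and Rosenblatt (BKR) [5], and these difficulties disappear. Hoeffding [6] found a function of the ranks of five observations whose mean is nonnegative and, for laws with continuous densities, vanishes only under independence. Yanagimoto [7] showed that four observations suffice. Král' and Pikhurko [8] proved this in the language of permutations, and Bergsma and Dassios [9] introduced the four-point coefficient $\tau^*$. Such coefficients have bounded, exactly unbiased estimators, which makes them well suited to high dimensions [10].

For censored data, Gehan's statistic [11] and weighted log-rank statistics [12,13] tolerate unequal censoring but can miss crossing hazards. Omnibus procedures include two-sample Cramér–von Mises tests [14], inverse-weighted distance covariance [15], an optimal transport test [16], and the kernel log-rank test [17]; see also [18,19]. To our knowledge, this literature does not determine whether Hoeffding's theory has an exactly unbiased rank counterpart under covariate-dependent censoring, or how many observations it would need.

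We answer both questions, assuming that censoring is independent of the lifetime given the covariate.

First, five observations suffice (Theorem 1). The construction combines Gehan's comparison with Hoeffding's use of an additional observation as a threshold. The idea of squaring a weighted log-rank process is already present in [17,19].

Second, four observations do not suffice (Theorem 2). An independent model and a dependent model can have exactly the same four-point rank distribution. Thus the theorem of [7–9] has no analogue here, even for nonlinear combinations of rank statistics. The proof represents rank probabilities by Chen's iterated integrals [20] and treats the hazards as controls on a Lie group [21].

Third, we obtain two results for arbitrary order. The BKR coefficient has no unbiased rank extension that remains nonnegative and vanishes under independence (Theorem 3). For continuous times, every rank statistic with null mean zero under all unequal censoring is a weighted sum of Gehan comparisons (Theorem 4).

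Section 2 states these results and derives a screening procedure. Section 3 gives examples. The proofs are in the Appendices.

## 2 Method

### 2.1 A Five-Point Censored Rank Coefficient

Let the lifetime $Y$ and the censoring time $C$ take values in $(0,\infty]$, and let $Z$ be a real covariate. We observe $O=(X,\Delta,Z)$, where $X=Y\wedge C<\infty$ and $\Delta=I(Y\le C)$. We assume that $Y$ and $C$ are independent given $Z$.

The data say nothing about $Y$ beyond the range of $C$. The hypothesis of interest is therefore *independence within follow-up*:

$H_0$: there is a survival function $S_0$ such that, for almost every $z$, $\mathsf P(Y>t\mid Z=z)=S_0(t)$ whenever $\mathsf P(C\ge t\mid Z=z)>0$.

If $\mathsf P(C\ge t\mid Z)>0$ almost surely for all finite $t$, then $H_0$ is ordinary independence of $Y$ and $Z$.

A *rank kernel of order $m$* is a bounded measurable function of $O_1,\dots,O_m$ that uses $X_1,\dots,X_m$ only through their ordering, including ties. It is *fully rank-based* if the same is true of $Z_1,\dots,Z_m$. It is *consistent* on a class of models if its mean under i.i.d. sampling is nonnegative throughout the class and vanishes exactly under $H_0$.

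Gehan's comparison of subjects $i$ and $j$ is
$$G_{ij}=\Delta_iI(X_i\le X_j)-\Delta_jI(X_j\le X_i).$$
For a rectangle $Q=T\times J$, put
$$g_Q(O_i,O_j)=\tfrac12G_{ij}\,I(X_i\wedge X_j\in T)\{I(Z_i\in J)-I(Z_j\in J)\}.$$
To accommodate ties, let $\mathcal Q(t,z)$ consist of the four rectangles with $T\in\{(0,t),(0,t]\}$ and $J\in\{(-\infty,z),(-\infty,z]\}$. Define
$$W(t,z)=\frac14\sum_{Q\in\mathcal Q(t,z)}\{\mathsf Eg_Q(O_1,O_2)\}^2,\qquad \Gamma=\mathsf E\{\Delta W(X,Z)\}.\tag{1}$$
Every observed event time serves as a threshold, so no quantile range has to be chosen. Moreover, $\Gamma$ is the mean of the fully rank-based kernel
$$h_5(O_1,\dots,O_5)=\frac{\Delta_5}{4}\sum_{Q\in\mathcal Q(X_5,Z_5)}g_Q(O_1,O_2)\,g_Q(O_3,O_4).\tag{2}$$

We also use two variants,
$$\Gamma'=\mathsf E\{\Delta W(X,\xi)\},\qquad \Gamma''=\mathsf E\{\Delta W(X,\widetilde Z)\},$$
where $\xi$ is standard normal, $\widetilde Z$ is a copy of $Z$, and both are independent of $O$. Integrating out $\xi$ shows that $\Gamma'$ has a rank kernel of order five. The coefficient $\Gamma''$ has a fully rank-based kernel of order six.

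**Assumption 1** The conditional laws of $Y$ given $Z=z$ are dominated by one $\sigma$-finite measure.

This holds if $Y$ is discrete or has a conditional density. It places no restriction on the covariate or censoring distributions.

**Theorem 1** (Five Observations Suffice) Each of $\Gamma'$ and $\Gamma''$ vanishes if and only if $H_0$ holds. Under Assumption 1, the same is true of $\Gamma$.

### 2.2 Minimality of the Order

If $C$ is independent of $(Y,Z)$, then $H_0$ says that $(2\Delta-1)X$ is independent of $Z$. For absolutely continuous laws, applying $\tau^*$ to this pair gives a consistent kernel of order four. The situation changes once censoring may depend on $Z$.

Let $\mathcal P$ be the following class of piecewise exponential models. The covariate is uniform on $(0,1)$. A subject is in group 1 if $Z\le1/2$ and in group 2 otherwise. In group $j$, the lifetime and censoring hazards $\lambda_j$ and $\mu_j$ are nonnegative step functions with finitely many steps. For all large $t$, $\lambda_j(t)=1$ and $\mu_j(t)=0$.

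These models satisfy Assumption 1, and their lifetime distributions are identifiable on the whole line. We call a model *null* if $\lambda_1=\lambda_2$ almost everywhere, that is, if $Y$ and $Z$ are independent.

**Theorem 2** (Four Observations Do Not Suffice) There are a null model $P_0\in\mathcal P$ and a non-null model $P_1\in\mathcal P$ under which
$$\big(Z_i,\ \Delta_i,\ \text{rank of }X_i\text{ among }X_1,\dots,X_4\big)_{i=1}^4$$
has the same distribution. For any $\eta>0$, the pair can be chosen to have either of the following properties.

(a) The censoring probability is less than $\eta$ under both models.

(b) The two lifetime laws under $P_1$ are within $\eta$, in total variation, of any two prescribed absolutely continuous laws on $(0,\infty)$.

The construction for (a) hides weak dependence with light censoring. The construction for (b) uses heavy censoring.

By Theorems 1 and 2, the least order of a rank kernel consistent for all models is **exactly five**. Under Assumption 1, the least order of a consistent fully rank-based kernel is also five. Without Assumption 1, the latter order is five or six, and we do not determine which.

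### 2.3 Kernels of Arbitrary Order

For uncensored data, $\Gamma$ differs from the BKR coefficient. One might hope to recover that coefficient with a kernel of higher order. The next theorem rules this out.

For $P\in\mathcal P$ and $0<\varepsilon<1$, define $P_\varepsilon\in\mathcal P$ as follows. On $[0,1]$, both groups have lifetime hazard $\log(1/\varepsilon)$ and no censoring. The survivors then follow $P$, shifted by one time unit. Dependence is thus confined to quantile levels above $1-\varepsilon$. Let
$$\beta(P)=\mathsf E(G_{12}\mid Z_1\le1/2<Z_2).$$

**Theorem 3** (No Unbiased Extension) Let $\theta$ be the mean of a rank kernel of any order. Suppose that $\theta\ge0$ on $\mathcal P$ and that $\theta=0$ at its null models. There is a constant $c\ge0$ such that, for every $P\in\mathcal P$,
$$\theta(P_\varepsilon)=c\,\beta(P)^2\varepsilon^4+O(\varepsilon^5),\qquad\varepsilon\to0.\tag{3}$$
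If the order is at most four, then $\theta=c\beta^2$ on $\mathcal P$. Whatever the order, $\theta$ cannot agree on the uncensored models of $\mathcal P$ with the BKR coefficient, Hoeffding's coefficient, or $\tau^*$.

The untruncated cCCQC is nonnegative and equals the BKR coefficient without censoring. It vanishes at every null model, because its weighted indicator is then the conditional expectation of the uncensored indicator given $O$. Hence it has no bounded rank estimator that is unbiased throughout $\mathcal P$, at any sample size.

Definition (1) gives $\Gamma(P_\varepsilon)=\varepsilon^5\Gamma(P)$. For non-null $P$ with $\beta(P)=0$, this is the largest order of magnitude that (3) permits.

The use of Gehan's comparison in (2) is also forced. Consider $m$ subjects whose lifetimes and censoring times are all independent and have no atoms in $(0,\infty)$. The lifetimes share one distribution, while each subject has its own censoring distribution. Call this the *unequal-censoring null*.

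**Theorem 4** (All Unbiased Rank Statistics) Let $h$ be a function of $\Delta_1,\dots,\Delta_m$ and the ordering of the distinct times $X_1,\dots,X_m$. Then $\mathsf Eh=0$ throughout the unequal-censoring null if and only if
$$h=\sum_{i<j}G_{ij}\,\varphi_{ij},\tag{4}$$
where $\varphi_{ij}$ depends only on $(\Delta_l)_{l\ne i,j}$ and on the ordering of the $m-1$ numbers $X_i\wedge X_j$ and $(X_l)_{l\ne i,j}$.

Covariates enter by fixing their distinct values and allowing $h$ and $\varphi_{ij}$ to depend on them. In particular, a randomized rank test has rejection probability exactly $\alpha$ throughout this null if and only if its critical function is $\alpha$ plus a sum of the form (4).

### 2.4 A Screening Procedure

Suppose that we observe $n\ge5$ independent copies of $(X,\Delta,Z_1,\dots,Z_p)$, where the subscripts now index predictors. Let $\Gamma_k$ be (1) for the $k$th predictor. Let $\widehat\Gamma_k$ be the average of (2) over all ordered quintuples of distinct subjects. This estimator is exactly unbiased.

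**Theorem 5** (Sure Screening and Rank Consistency) There is an absolute constant $c_0$ with the following property. For $\alpha\in(0,1)$, put
$$\delta_n=c_0\sqrt{\log(2p/\alpha)/n},\qquad \widehat{\mathcal A}=\{k:\widehat\Gamma_k>\delta_n^2\}.$$
For every distribution of the data, with probability at least $1-\alpha$,
$$\max_{k\le p}\Big|\sqrt{\max(\widehat\Gamma_k,0)}-\sqrt{\Gamma_k}\Big|\le\delta_n.\tag{5}$$
On this event, $\widehat{\mathcal A}$ contains every $k$ with $\Gamma_k>4\delta_n^2$ and no $k$ with $\Gamma_k=0$. Also, $\widehat\Gamma_k>\widehat\Gamma_l$ whenever $\sqrt{\Gamma_k}-\sqrt{\Gamma_l}>2\delta_n$.

No counterpart of Assumptions 2–4 of [4] is needed for (5). The signal condition concerns $\Gamma_k$ rather than the cCCQC. To interpret $\Gamma_k=0$ through Theorem 1, one needs Assumption 1 for $Z_k$ and independence of $Y$ and $C$ given $Z_k$. The latter holds under the censoring assumption of [4], but does not follow from conditional independence given all the predictors.

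## 3 Examples

**Example 1** Let $Z\in\{1,2\}$ with $\mathsf P(Z=1)=q\in(0,1)$, and let the hazards $\lambda_j>0$ and $\mu_j\ge0$ be constant. With $s=\lambda_1+\lambda_2+\mu_1+\mu_2$, definition (1) gives
$$\Gamma=\frac{q^2(1-q)^2(\lambda_1-\lambda_2)^2}{2s^2}\,\mathsf E\{\Delta(1-e^{-sX})^2\}.$$
If $\lambda_1=\lambda_2$ and $\mu_1\ne\mu_2$, the observed time depends on $Z$, but $\Gamma=0$.

**Example 2** Let $\log Y=Z_1Z_2+\epsilon$, where the three variables on the right are independent and standard normal. Given $Z_1=z$, $\log Y$ is $N(0,1+z^2)$, so its median does not depend on $z$. Suppose that $C$ is independent of $Y$ given $Z_1$, and that $\mathsf P(C\ge t\mid Z_1)>0$ almost surely for some $t>0$. Then $H_0$ fails, and Theorem 1 gives $\Gamma_1>0$, however small $t$ is.

**Example 3** Let $n(t)$ be the number at risk at time $t$. The log-rank score for covariate values $z_1,\dots,z_m$ is (4) with $\varphi_{ij}=(z_i-z_j)/n(X_i\wedge X_j)$. The weights in Theorem 4 need not be predictable: they may use what happens to the other subjects after $X_i\wedge X_j$.

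## Appendix A: Proof of Theorem 1

**Lemma 6** Let $\nu$ be a finite measure on $\mathbb R$, let $f\in L^1(\nu)$, and let $E$ be a Borel set. Suppose that
$$\int_{(-\infty,t)}f\,d\nu=\int_{(-\infty,t]}f\,d\nu=0\quad\text{for }\nu\text{-a.e. }t\in E.$$
Then $f=0$ $\nu$-a.e. on $E$.

**Proof** We may assume that $\nu$ is a probability measure, with quantile function $q$. The function $\phi(u)=\int_0^uf(q(v))\,dv$ is absolutely continuous. It is affine on $[\nu(-\infty,t),\nu(-\infty,t]]$, and its endpoint values are the two displayed integrals. Hence $\phi=0$ a.e. on $q^{-1}(E)$. The derivative of an absolutely continuous function vanishes a.e. on its zero set. Thus $f\circ q=0$ a.e. on $q^{-1}(E)$. □

**Proof of Theorem 1** Let $\pi$ be the law of $Z$. Write
$$r(t|z)=\mathsf P(X\ge t\mid Z=z),\qquad R(t)=\mathsf P(X\ge t),$$
$$M(dt,dz)=\mathsf P(X\in dt,\Delta=1,Z\in dz),\qquad N(dt)=M(dt,\mathbb R).$$
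By the antisymmetry of $G_{12}$, we have $\mathsf Eg_Q=\kappa(Q)$, where
$$\kappa(dt,dz)=R(t)M(dt,dz)-r(t|z)N(dt)\pi(dz).\tag{A.1}$$
This finite signed measure has total mass zero.

*Step 1: $\kappa=0$ is equivalent to $H_0$.* Let $S_z$ and $\Lambda_z$ be the conditional survival function and hazard measure of $Y$. Put $\Lambda(dt)=N(dt)/R(t)$ on $\{R>0\}$. Conditional independence gives $M(dt,dz)=r(t|z)\Lambda_z(dt)\pi(dz)$, and therefore
$$\kappa(dt,dz)=R(t)r(t|z)\{\Lambda_z(dt)-\Lambda(dt)\}\pi(dz).$$
Under $H_0$, $\Lambda_z$ agrees with the hazard measure of $S_0$ wherever $r(\cdot|z)>0$. Integration over $z$ shows that $\Lambda$ agrees with it on $\{R>0\}$. Hence $\kappa=0$.

Conversely, suppose that $\kappa=0$. For a.e. $z$, the interval $\{r(\cdot|z)>0\}$ lies in $\{R>0\}$, and $\Lambda_z=\Lambda$ on it. Let $S_0$ be the product integral of $1-d\Lambda$, extended beyond $\{R>0\}$ by its infimum. Then $S_z=S_0$ on $\{r(\cdot|z)>0\}$. If $t$ lies outside this interval but $\mathsf P(C\ge t\mid Z=z)>0$, then $S_z$ has infimum zero on the interval, so $S_z(t)=S_0(t)=0$. This proves $H_0$.

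In particular, all three coefficients vanish under $H_0$.

*Step 2: the coefficients $\Gamma'$ and $\Gamma''$.* Suppose that one of them vanishes. For every $J$, the measure $\kappa(\cdot\times J)$ is dominated by $N$. Lemma 6 shows that it is zero for both $J=(-\infty,z)$ and $J=(-\infty,z]$, for almost every threshold $z$.

For $\Gamma'$, these thresholds are dense, so $\kappa=0$. For $\Gamma''$, they have full $\pi$-measure. Since $\kappa(T\times\cdot)$ is dominated by $\pi$ for each Borel set $T$, a second application of Lemma 6 gives $\kappa=0$.

*Step 3: the coefficient $\Gamma$.* Under Assumption 1, $M$ has a density $f$ with respect to $\nu\otimes\pi$ for some finite $\nu$. Then $\kappa$ has density
$$k(t,z)=R(t)f(t,z)-r(t|z)\int f(t,z')\,\pi(dz').$$
Let $E=\{f>0\}$. If $\Gamma=0$, then $W=0$ a.e. on $E$. Apply Lemma 6 in $t$, with $z$ fixed. By Fubini's theorem, both
$$\int_{(-\infty,z)}k(t,z')\,\pi(dz')\quad\text{and}\quad\int_{(-\infty,z]}k(t,z')\,\pi(dz')$$
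vanish for a.e. $(t,z)\in E$. Applying the lemma in $z$, with $t$ fixed, gives $k=0$ a.e. on $E$. Outside $E$ we have $k\le0$. Since $k$ integrates to zero, $\kappa=0$. □

## Appendix B: Proof of Theorem 2

Let $\mathbb T$ be the real algebra of noncommutative polynomials in $a_1,a_2,b_1,b_2$, with all words of length at least five set to zero. The letter $a_j$ records an event in group $j$, and $b_j$ records a censoring. Put $a=a_1+a_2$ and $b=b_1+b_2$.

For $P\in\mathcal P$, let $r_j(t)=\mathsf P(X>t\mid\text{group }j)$ and solve
$$\sigma'(t)=\sigma(t)\sum_{j=1}^2r_j(t)\{\lambda_j(t)a_j+\mu_j(t)b_j\},\qquad\sigma(0)=1.$$
Write $\sigma(P)=\sigma(\infty)$. Its coefficients are iterated integrals. The probability that $m\le4$ subjects, listed by increasing $X$, spell a given word is $m!\,2^{-m}$ times the coefficient of that word. Given the word, the subject labels are uniformly permuted, and the covariates are independent and uniform within their groups. It therefore suffices to arrange $\sigma(P_0)=\sigma(P_1)$.

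Identify each $x\in\mathbb T$ with the operator of left multiplication by $x$. Let $\partial_j$ multiply each word by its number of letters with index $j$, and put $\partial=\partial_1+\partial_2$. These operators are derivations, so $[\partial_j,x]=\partial_j(x)$. Define
$$A_j=a_j-\partial_j,\qquad B_j=b_j-\partial_j,\qquad A=A_1+A_2.$$
Since $r_j'=-(\lambda_j+\mu_j)r_j$, the operator $g(t)=\sigma(t)r_1(t)^{\partial_1}r_2(t)^{\partial_2}$ satisfies
$$g'(t)=g(t)U(t),\qquad U(t)=\sum_{j=1}^2\{\lambda_j(t)A_j+\mu_j(t)B_j\}.\tag{B.1}$$
We use a dot for the action of an operator on $\mathbb T$. If the hazards have their final values from time $t$ onward, then
$$\sigma(P)=g(t)\cdot\exp(a).\tag{B.2}$$

Let $\mathfrak g$ be the Lie algebra generated by $A_1,A_2,B_1,B_2$. Let $\mathfrak h$ be the subalgebra generated by $A,B_1,B_2$. Denote the corresponding connected matrix groups by $\mathcal G$ and $\mathcal H$. Then $g(t)\in\mathcal G$ always, and $g(t)\in\mathcal H$ for null models. Let $\mathfrak A$ be the unital associative algebra of operators on $\mathfrak g$ generated by $\operatorname{ad}A$, $\operatorname{ad}B_1$ and $\operatorname{ad}B_2$.

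Finally, let $\mathfrak n_k$ be the span of the iterated commutators of at least $k$ letters, with $\mathfrak n_1$ including the letters themselves. Each $\mathfrak n_k$ is an ideal of $\operatorname{span}(\partial_1,\partial_2)\oplus\mathfrak n_1$, and $\mathfrak n_5=0$.

The following lemma is where the number four is used.

**Lemma 7** There is $v\in\mathfrak g\cap\mathfrak n_2$ such that
$$\mathfrak g=\mathfrak h+\mathfrak AA_1=\mathfrak h+\mathbb Rv+(\mathfrak g\cap\mathfrak n_3).$$

**Proof** Put $y_j=a_j-b_j$. Then $y=y_1+y_2=A-B_1-B_2$ belongs to $\mathfrak h$, and
$$[B_j,y]=[b_j,y]-y_j.$$
Set $v=[b_1,y]$. Since $A_1=B_1+y_1$, we have $A_1-v\in\mathfrak h$.

The space $\mathfrak n_2/\mathfrak n_3$ has dimension six. Let $V$ be the image of $\mathfrak h\cap\mathfrak n_2$ in it. We have
$$[B_1,B_2]=[b_1,b_2],\qquad [B_1+B_2,y]+y=[b,y],$$
$$[[B_1,y],[B_2,y]]\equiv[y_1,y_2]\pmod{\mathfrak n_3}.$$
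On the quotient, $\operatorname{ad}B_1$ acts as $-\partial_1$. Thus $V$ also contains each $\partial_1$-eigencomponent of $[b,y]$. Altogether it contains
$$[b_1,b_2],\quad[y_1,y_2],\quad[b_1,y_1],\quad[b_2,y_2],\quad[b_1,y_2]+[b_2,y_1].$$
These five elements and $v$ form a basis of the quotient. Hence
$$\mathfrak n_2=(\mathfrak h\cap\mathfrak n_2)+\mathbb Rv+\mathfrak n_3.\tag{B.3}$$

Let $\mathfrak w=\mathfrak h+\mathfrak AA_1=\mathfrak h+\mathfrak Av$. By construction, $[\mathfrak h,\mathfrak w]\subset\mathfrak w$. Since $\mathfrak Av\subset\mathfrak n_2$, (B.3) gives
$$\mathfrak w=\mathfrak h+\mathfrak a,\qquad \mathfrak a=\mathbb Rv+(\mathfrak w\cap\mathfrak n_3).$$
Now $[v,v]=0$ and $[\mathfrak n_2,\mathfrak n_3]\subset\mathfrak n_5=0$, so $[\mathfrak a,\mathfrak a]=0$. Thus $\mathfrak w$ is a Lie subalgebra. It contains all the generators of $\mathfrak g$, so it equals $\mathfrak g$. □

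For a partition of $[0,t_0]$ into $L$ intervals, let $u\in\mathbb R^{4L}$ list the values of the four hazards. Write $g_u=g(t_0)$. This is a product of exponentials, and hence a smooth function of $u$ with values in $\mathcal G$. The null vectors, those with $\lambda_1=\lambda_2$, form a subspace of dimension $3L$.

**Lemma 8** For any $t_0,\eta>0$, there are a partition with $L>\dim\mathfrak g$ and a null vector $u_0\in(0,\eta)^{4L}$ at which $u\mapsto g_u$ is a submersion into $\mathcal G$. Its restriction to null vectors is a submersion into $\mathcal H$ at $u_0$.

**Proof** We first construct null step hazards, with values in $(0,\eta)$, for which the operators $\operatorname{Ad}g(t)$, $0\le t\le t_0$, span $\mathfrak A$. These operators always belong to $\mathfrak A$.

Suppose that the hazards have been chosen up to time $s<t_0$ and that the span $\Sigma$ obtained so far is a proper subspace. If no continuation ending before $t_0$ enlarged it, we would have
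$$\operatorname{Ad}g(s)\exp(s_1\operatorname{ad}U_1)\cdots\exp(s_k\operatorname{ad}U_k)\in\Sigma$$
for every $k$, all admissible null values $U_i$ of $U(t)$, and all sufficiently small $s_i\ge0$. Differentiate once in each $s_i$ at zero. The admissible values span $\operatorname{span}(A,B_1,B_2)$, so we obtain $\operatorname{Ad}g(s)\,\mathfrak A\subset\Sigma$. This is impossible because $\operatorname{Ad}g(s)$ is invertible. Finitely many continuations therefore give the full span, and we fill the rest of $[0,t_0]$ with any admissible value.

By (B.1), a perturbation $\delta U$ has first-order effect
$$\delta g(t_0)\,g(t_0)^{-1}=\int_0^{t_0}\operatorname{Ad}g(t)\,\delta U(t)\,dt.$$
As $\operatorname{Ad}g(t)$ is continuous, the effects of null step perturbations span $\mathfrak A\operatorname{span}(A,B_1,B_2)=\mathfrak h$. The effects of all step perturbations span $\mathfrak h+\mathfrak AA_1$, which is $\mathfrak g$ by Lemma 7. Finitely many perturbations suffice in each case. Take a common partition and refine it until $L>\dim\mathfrak g$. □

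**Lemma 9** There are Lie subalgebras $\mathfrak k\subset\mathfrak m\subset\mathfrak n_1$, graded by word length, such that
$$\mathcal S:=\mathcal G\cdot\exp(a)=\exp(a)\exp(\mathfrak m),\qquad\mathcal H\cdot\exp(a)=\exp(a)\exp(\mathfrak k).$$
They coincide in degree one. In degree two, $\mathfrak k$ has codimension at most one in $\mathfrak m$.

**Proof** Conjugate by $U\mapsto\exp(-a)U\exp(a)$. This preserves each $\mathfrak n_k$, leaves the components along $\partial_1,\partial_2$ unchanged, and sends $A$ to $-\partial$. The conjugates of $\mathfrak g$ and $\mathfrak h$ are therefore invariant under $\operatorname{ad}\partial$, and hence graded. The degree-zero components of the conjugates of $B_1,B_2$ show that both algebras contain $\partial_1,\partial_2$.

They thus have the forms $\operatorname{span}(\partial_1,\partial_2)\oplus\mathfrak m$ and $\operatorname{span}(\partial_1,\partial_2)\oplus\mathfrak k$. Their groups consist of the operators $\exp(x)r_1^{\partial_1}r_2^{\partial_2}$ with $r_1,r_2>0$ and $x\in\mathfrak m$ or $x\in\mathfrak k$, respectively. Applying these operators to $1$ gives the two orbits. The assertions about degrees follow from the second expression for $\mathfrak g$ in Lemma 7. □

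The exponential and logarithm in $\mathbb T$ are polynomial, so $\mathcal S$ is a closed submanifold. The group $\mathcal G$ acts transitively on it, so every orbit map $\mathcal G\to\mathcal S$ is a submersion.

**Proof of Theorem 2** (a) Apply Lemma 8 with $t_0=1$. Near $u_0$, the set $\{u:g_u=g_{u_0}\}$ is a manifold of dimension $4L-\dim\mathfrak g>3L$. It therefore contains a non-null $u\in(0,\eta)^{4L}$. Extend both $u$ and $u_0$ by $\lambda_j=1$ and $\mu_j=0$ after time 1. By (B.2), the two models have the same $\sigma$. In both, the integrated censoring hazards are less than $\eta$.

(b) For a sufficiently small $t_0\le1$, approximate the prescribed laws within $\eta/2$ by a non-null uncensored model $P^*\in\mathcal P$ whose hazards vanish on $[0,2t_0]$. Take $u_0$ from Lemma 8, with $\eta/2$ in place of $\eta$.

Modify $P^*$ by inserting hazards $u$ on $[0,t_0]$ and a common censoring hazard with integral $s$ on $[t_0,2t_0]$. The resulting model has $\sigma=g_u\cdot\sigma_s^*$, where
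$$\sigma_s^*=\exp\{s(B_1+B_2)\}\cdot\sigma(P^*).$$
Similarly, put $\sigma_s^0=\exp\{s(B_1+B_2)\}\cdot\exp(a)$. Then $g_{u_0}\cdot\sigma_s^0$ comes from a null model. Since
$$\exp\{s(B_1+B_2)\}=\exp\{(1-e^{-s})b\}\,e^{-s\partial},$$
both $\sigma_s^*$ and $\sigma_s^0$ tend to $\exp(b)$ as $s\to\infty$. This limit belongs to the closed set $\mathcal S$.

The map $(u,\sigma)\mapsto g_u\cdot\sigma\in\mathcal S$ is a submersion in $u$ at $(u_0,\exp(b))$. For large $s$, the implicit function theorem gives $u\in(0,\eta/2)^{4L}$ with
$$g_u\cdot\sigma_s^*=g_{u_0}\cdot\sigma_s^0.$$
The modified model is still non-null. Inserting $u$ changes each lifetime law by at most $\eta/2$ in total variation. □

## Appendix C: Proof of Theorem 3

**Lemma 10** Let $\ell$ be a linear functional on $\mathbb T$. Suppose that $\ell(\sigma(P))\ge0$ on $\mathcal P$, with equality at all null models. Then $\ell(\sigma(P))=c\beta(P)^2$ for some $c\ge0$. If $\ell$ involves only words of length at most three, then $c=0$.

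**Proof** By Lemma 9, $\sigma(P)=\exp(a)\exp(x)$ for a unique $x\in\mathfrak m$. Choose a homogeneous basis of $\mathfrak k$ and extend it to one of $\mathfrak m$. Give each coordinate the degree of its basis vector as weight, and call the added coordinates *transverse*. Every transverse coordinate has weight at least two, and at most one has weight two.

If $\ell$ involves only words of length at most $k$, then $f(x)=\ell\{\exp(a)\exp(x)\}$ is a polynomial of weighted degree at most $k$. By Lemma 8, models in $\mathcal P$ fill a neighbourhood in $\mathfrak m$ of some $x_0\in\mathfrak k$. Null models fill a neighbourhood of $x_0$ in $\mathfrak k$. Hence $f$ and its gradient vanish on a relatively open subset of $\mathfrak k$, and therefore on all of $\mathfrak k$.

Every monomial of $f$ thus contains at least two transverse factors. It follows that $f=0$ if $k\le3$. If $k=4$, then $f$ is a multiple of the square of the transverse coordinate of weight two.

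Finally, $\beta(P)$ is a linear function of the coefficients of words of length two. It vanishes at null models but not identically. As a polynomial in $x$, it has weighted degree at most two and vanishes on $\mathfrak k$. So the transverse coordinate of weight two exists, and $\beta$ is a nonzero multiple of it. □

**Proof of Theorem 3** By adding unused arguments, we may assume that the order is $m\ge4$. Conditioning on the number of subjects who survive time 1 gives
$$\theta(P_\varepsilon)=\sum_{k=0}^m\binom mk\varepsilon^k(1-\varepsilon)^{m-k}\theta_k(P).\tag{C.1}$$
The early subjects all have events, in an order independent of their covariates. Hence $\theta_k(P)$ does not depend on $\varepsilon$, and it is linear in the probabilities of words of length $k$ under $P$.

If $P$ is null, (C.1) vanishes for every $\varepsilon$, so every $\theta_k(P)$ is zero. If $\theta_0,\dots,\theta_{k-1}$ vanish on $\mathcal P$, dividing (C.1) by $\varepsilon^k$ and letting $\varepsilon\to0$ shows that $\theta_k\ge0$. Successive applications of Lemma 10 give $\theta_0=\dots=\theta_3=0$, and show that $\theta_4$ is a nonnegative multiple of $\beta^2$. This proves (3). For order at most four, apply Lemma 10 directly and use $\beta(P_\varepsilon)=\varepsilon^2\beta(P)$.

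Now take a non-null uncensored $P$ with positive lifetime hazards, and put
$$\Psi(t,z)=\mathsf P(Y\le t,Z\le z)-\mathsf P(Y\le t)\mathsf P(Z\le z).$$
The BKR coefficient integrates $\Psi^2$ against the product of the marginal laws. Hoeffding's coefficient integrates it against the joint law. Both are positive at $P$.

Under $P_\varepsilon$, the function $\Psi$ becomes zero for $t\le1$ and $\varepsilon\Psi(t-1,z)$ for $t>1$. On the latter region, both integrating measures are shifted and multiplied by $\varepsilon$. Both coefficients are therefore multiplied by $\varepsilon^3$. So is $\tau^*$, which for absolutely continuous laws is a fixed linear combination of the two with positive coefficients [7,10]. This is incompatible with (3). □

## Appendix D: Proof of Theorem 4

Let $F$ be the common lifetime distribution. The measure
$$\mathsf P(X_i\in dt,\Delta_i=1,X_j>t)=\{1-F(t)\}\,\mathsf P(C_i>t)\,\mathsf P(C_j>t)\,F(dt)$$
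is symmetric in $i$ and $j$. The other subjects are independent of this pair, so each term of (4) has mean zero.

For the converse, expand $h$ as a multilinear polynomial in the event indicators. Its part of degree $d$ can be written as
$$h_d=\sum_{\mathbf i}\Delta_{i_1}\cdots\Delta_{i_d}\,I(X_{i_1}<\dots<X_{i_d})\,f_{\mathbf i}(X_{i_1},\dots,X_{i_d}).\tag{D.1}$$
Here $\mathbf i$ ranges over $d$-tuples of distinct subjects. The quantity $f_{\mathbf i}(t_1,\dots,t_d)$ is a function of the joint ordering of the cut points $t_1<\dots<t_d$ and the times of the subjects outside $\mathbf i$.

*Step 1: reduction to a pointwise identity.* Prescribe positive continuous densities on $[0,\infty)$ for the $X_i$. Let $\lambda$ be a sufficiently small nonnegative step function with bounded support. Use it as the common lifetime hazard, and assign the remainder of the hazard of $X_i$ to censoring. Then $\mathsf P(X_i\in dt,\Delta_i=1)=\mathsf P(X_i>t)\lambda(t)\,dt$, and
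$$\mathsf Eh_d=\int_{t_1<\dots<t_d}\mathsf E\Phi_d(\mathbf t)\prod_{l=1}^d\lambda(t_l)\,d\mathbf t,\qquad \Phi_d(\mathbf t)=\sum_{\mathbf i}f_{\mathbf i}(\mathbf t)\prod_{l=1}^dI(X_{i_l}>t_l).$$
The expectation inside the integral does not depend on $\lambda$. Scaling $\lambda$ shows that $\mathsf Eh_d=0$ for each $d$.

Next take $\lambda=\sum_ls_lI_{T_l}$, with disjoint intervals $T_1<\dots<T_d$. The coefficient of $s_1\cdots s_d$ shows that $\mathsf E\Phi_d$ integrates to zero over $T_1\times\dots\times T_d$. By continuity, $\mathsf E\Phi_d(\mathbf t)=0$. Letting the prescribed densities concentrate at distinct points, we conclude that $\Phi_d=0$ for every ordering of the subjects and cut points. In particular, $h_0=0$.

*Step 2: translation into a polynomial ring.* The shuffle algebra has as basis the words in the letters $1,\dots,m$. The product of two words is the sum of their interleavings. Radford's theorem [22] states that, in characteristic zero, this is a polynomial algebra freely generated by the Lyndon words. The single letters are among these generators.

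Let $\mathcal R$ be the tensor product of $d+1$ copies of this algebra, indexed by the gaps $0,\dots,d$ between cut points. Write $x_{ik}$ for letter $i$ in gap $k$. After a triangular change of variables, $\mathcal R$ is a polynomial ring whose variables include
$$\rho_{il}=\sum_{k\ge l}x_{ik},\qquad 1\le i\le m,\quad0\le l\le d.$$
Every variable is homogeneous in the number of occurrences of each letter.

A tensor $w_0\otimes\dots\otimes w_d$ without repeated letters represents the indicator that the subjects in $w_k$ fall in gap $k$, in the order $w_k$, for every $k$. For a fixed set of subjects, this identifies the span of such tensors with all functions of their arrangement. For disjoint sets of subjects, multiplication in $\mathcal R$ is multiplication of functions. Also, $\rho_{il}$ represents $I(X_i>t_l)$. Step 1 therefore becomes
$$\sum_{\mathbf i}f_{\mathbf i}\,\rho_{i_11}\cdots\rho_{i_dd}=0\quad\text{in }\mathcal R.\tag{D.2}$$

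*Step 3: solution of (D.2).* Expand each $f_{\mathbf i}$ in monomials, and collect the terms of (D.2) with the same product monomial $\omega$. Their coefficients sum to zero. The tuples that can contribute to $\omega$ form the product set $J_1\times\dots\times J_d$, where $J_l=\{i:\rho_{il}\text{ divides }\omega\}$. These sets are disjoint, because each subject occurs once in $\omega$.

Any two tuples in a product set can be joined by changing one coordinate at a time. Hence the family $(f_{\mathbf i})$ is a linear combination of families with only two nonzero members,
$$f_{\mathbf i}=q\rho_{jl},\qquad f_{\mathbf i'}=-q\rho_{il}.$$
Here $\mathbf i$ and $\mathbf i'$ differ only in that $i_l=i$ and $i'_l=j$, and $q$ involves only subjects outside both tuples.

Substituting such a family in (D.1) gives
$$\Delta_iI(X_i<X_j)\psi(X_i)-\Delta_jI(X_j<X_i)\psi(X_j)=G_{ij}\,\psi(X_i\wedge X_j).$$
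The factor $\psi(t)$ depends only on the event indicators of the subjects other than $i,j$ and on the joint ordering of their times and $t$. This is a term of the form (4). □

## Appendix E: Proof of Theorem 5

Fix a predictor and omit its index. Below, $K$ denotes an absolute constant that may change from line to line.

Put $n_0=\lfloor n/5\rfloor$. From distinct subjects, form two collections of $n_0$ pairs and a set $D$ of $n_0$ single subjects. Let $\widehat\kappa_1(Q)$ and $\widehat\kappa_2(Q)$ be the averages of $g_Q$ over the two collections, and write $\kappa(Q)=\mathsf Eg_Q$. Define
$$V=\frac1{4n_0}\sum_{i\in D}\Delta_i\sum_{Q\in\mathcal Q(X_i,Z_i)}\widehat\kappa_1(Q)\widehat\kappa_2(Q),\qquad V_0=\frac1{n_0}\sum_{i\in D}\Delta_iW(X_i,Z_i).$$
As in Hoeffding's averaging argument [23], $\widehat\Gamma$ is the average of $V$ over all permutations of the sample. Thus $\|\widehat\Gamma-\Gamma\|_q\le\|V-\Gamma\|_q$ for $q\ge2$.

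Condition on the subjects in $D$. For each $Q$, the two errors $\widehat\kappa_j(Q)-\kappa(Q)$ are independent. By Hoeffding's inequality, their $L^q$ norms are at most $K\sqrt{q/n}$. The Minkowski and Cauchy–Schwarz inequalities then bound the conditional $L^q$ norm of $V-V_0$ by
$$K\{\sqrt{V_0q/n}+q/n\}.$$
The variable $V_0$ is an average of independent variables in $[0,1/4]$ with mean $\Gamma$. Bernstein's inequality gives
$$\|V_0-\Gamma\|_q\le K\{\sqrt{\Gamma q/n}+q/n\},\qquad\|\sqrt{V_0}\|_q\le K\{\sqrt\Gamma+\sqrt{q/n}\}.$$
Combining these bounds and applying Markov's inequality, we obtain
$$\mathsf P\Big[|\widehat\Gamma-\Gamma|>K\{\sqrt{\Gamma q/n}+q/n\}\Big]\le e^{-q}.$$

Replacing $\widehat\Gamma$ by its positive part cannot increase the error. For $x\ge0$, use $|\sqrt x-\sqrt\Gamma|\le|x-\Gamma|/\sqrt\Gamma$ if $\Gamma\ge q/n$, and $|\sqrt x-\sqrt\Gamma|\le|x-\Gamma|^{1/2}$ otherwise. The error on the square-root scale is then at most $K\sqrt{q/n}$, with probability at least $1-e^{-q}$. Taking $q=\max\{2,\log(p/\alpha)\}$ and a union bound proves (5). The remaining assertions follow from (5) by the triangle inequality. □
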